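\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Instance-Optimal CV@R Statistical Learning, and\\
Risk-Neutral Rates at Almost Every Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when learning under the Conditional Value-at-Risk (CV@R) is harder than risk-neutral learning, for least squares and other bounded exp-concave losses. With $n$ examples, a learner can resolve the confidence level $\alpha$ only to within about $\sqrt{\alpha/n}$. We prove that, up to a logarithm, this is the only additional difficulty. For every example distribution, the cost of serving all such nearby levels with one predictor is a local minimax lower bound, and a single convex estimator attains it up to a parametric term. We then show that this cost is small at most levels. For every distribution, outside a fraction $6/\lambda$ of the levels, empirical CV@R minimization with $m$ parameters has excess risk $O((m+\lambda)/(\alpha n))$ for all $n$. No density, margin or eigenvalue condition is needed, and the tradeoff in $\lambda$ is sharp. At the same levels, online learners keep their risk-neutral rates up to a logarithm. For nonconvex losses satisfying a set-restricted Polyak-\L ojasiewicz inequality, stochastic gradient descent converges there at a noisy linear rate, with no hypothesis on its trajectory.
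\end{abstract}

\textbf{Keywords.} Risk-Aware Learning, Conditional Value-at-Risk, Least Squares, Local Minimax Risk, Fast Rates, Polyak-\L ojasiewicz Inequality.

\section{Introduction}

The CV@R at level $\alpha$ judges a predictor by its average loss over the worst $\alpha$-fraction of the examples \citep{RU00,SDR14}. Only about $\alpha n$ of $n$ examples fall in that tail. The natural hope is therefore that CV@R learning costs no more than risk-neutral learning from $\alpha n$ examples.

For losses without curvature, rates of order $1/\sqrt n$ are well understood \citep{Soma20,Curi20,Lee20,Levy20}, and they have been extended to heavy tails \citep{Mul26}. The latter work also isolates an error due to estimating the tail threshold, which it controls through a quantile margin assumption. Worst-case rates for the CV@R newsvendor are studied in \citep{BR26}. For losses with curvature, however, the risk-neutral benchmark is much better than $1/\sqrt n$. Bounded least squares with $m$ parameters has excess risk $O(m/n)$ under \emph{every} distribution, however ill-conditioned, and so do many exp-concave losses \citep{KL15,PZ23}.

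\citet{Kal20} proposed that fast rates survive risk-awareness, and named least squares as the leading example. That work introduced a set-restricted Polyak-\L ojasiewicz (P\L) inequality and derived noisy linear convergence of Stochastic Gradient Descent (SGD) from it; see \citep{Pun23} for a time-varying setting. Two gaps remain. First, the theorem assumes a smooth CV@R objective and a threshold that drifts upward at every iterate, and the second condition fails at the optimum. Second, the P\L{} inequality is verified only for losses that are strongly convex example by example. This excludes unregularized least squares, which was left to future work.

In this work, we settle the proposal for bounded losses. Our main result (Theorem~\ref{thm:main}) characterizes the additional cost of CV@R learning \emph{separately for each distribution}. It rests on the fact that the empirical problem at a slightly shifted random level is equivalent to the population problem, up to constant factors and an error of order $m/n$. The additional cost is thus the cost of not knowing the level. It can be as large as $1/\sqrt{\alpha n}$, even for well-conditioned scalar least squares, so the proposal fails in the worst case.

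Nevertheless, no distribution can make many levels hard. The optimal value, multiplied by $\alpha$, is concave in $\alpha$, and hard levels are points at which this function bends sharply. A bounded total curvature leaves room for few such points. At all other levels we obtain risk-neutral rates for empirical minimization (Theorem~\ref{thm:erm}), for arbitrary online learners (Theorem~\ref{thm:gate}), and for the SGD recursion of \citet{Kal20} (Theorem~\ref{thm:sgd}). To our knowledge, both the instance-wise characterization and the guarantees at almost every level are new.

\section{CV@R Statistical Learning Across Levels}

Examples $z=(x,y)$ are drawn independently from an unknown distribution $P$, and $P_n$ is the empirical measure of $n$ of them. We write $Pg$ for $\int g\,dP$. The parameter set $\Theta\subset\R^m$ is compact and convex. The loss $\ell_\theta(z)\triangleq\ell(f(x,\theta),y)$ is measurable in $z$, continuous in $\theta$, and scaled to lie in $[0,1]$. The target level is always some $\alpha\in(0,1/2]$.

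For $a\in[0,1]$, let
\[
H_a(\theta,t)\triangleq at+P(\ell_\theta-t)_+ .
\]
The standard primal and dual representations of CV@R \citep{RU00,SDR14} read
\begin{equation}\label{eq:dual}
a\,\mathrm{CV@R}^a(\ell_\theta)=\min_{t\in\R}H_a(\theta,t)=\max\{P(q\ell_\theta):0\le q\le1,\ Pq=a\}.
\end{equation}
The minimum is attained in $[0,1]$, and we always choose minimizers there. Define
\[
V(a)\triangleq\min_{\theta,t}H_a(\theta,t),\qquad
\Delta_a\triangleq H_a-V(a),\qquad
r_a(\theta)\triangleq\min_t\Delta_a(\theta,t).
\]
We call $V$ the \emph{risk frontier}. The quantity to be controlled is
\[
\boxed{\ \mathrm{CV@R}^\alpha(\ell_\theta)-\min_{\theta'\in\Theta}\mathrm{CV@R}^\alpha(\ell_{\theta'})=r_\alpha(\theta)/\alpha .\ }
\]
The symbols $\widehat H_a,\widehat V,\widehat\Delta_a,\widehat r_a$ denote the same objects with $P_n$ in place of $P$.

Since $V$ is a minimum of affine functions with slopes in $[0,1]$, it is concave with slopes in $[0,1]$. In particular,
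\begin{equation}\label{eq:lip}
|\Delta_a(\theta,t)-\Delta_{a'}(\theta,t)|\le|a-a'|,\qquad t\in[0,1].
\end{equation}
A \emph{tail weight} at $(\theta,t)$ is a measurable $q$ with $\1\{\ell_\theta>t\}\le q\le\1\{\ell_\theta\ge t\}$. Every $q$ with values in $[0,1]$ satisfies
\begin{equation}\label{eq:hinge}
(\ell_\theta-t)_+\ge q(\ell_\theta-t),
\end{equation}
with equality everywhere exactly when $q$ is a tail weight at $(\theta,t)$.

\section{Curvature of the Risk Frontier}

The level enters $H_a$ only through the linear term $at$. It is classical that generic linear perturbations produce quadratic growth in convex optimization \citep{DL11}. We need a quantitative version in the single variable $t$, and it requires no convexity in $\theta$.

\begin{defn}\textbf{(Frontier Curvature)}
Let $\Omega_\alpha(\delta)\triangleq2V(\alpha)-V(\alpha-\delta)-V(\alpha+\delta)$, and
\[
K_\alpha\triangleq\max\Big\{2,\ \sup_{0<\delta\le\alpha/2}\frac{\alpha\,\Omega_\alpha(\delta)}{\delta^2}\Big\}.
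\]
\end{defn}

\begin{prop}\label{prop:generic}\textbf{\textup{(Most Levels are Regular)}}
For every distribution and loss, every $\bar\alpha\in(0,1/2]$ and every $\lambda\ge2$,
\begin{equation}\label{eq:weak}
\mathrm{Leb}\{\alpha\in(0,\bar\alpha]:K_\alpha>\lambda\}\le6\bar\alpha/\lambda .
\end{equation}
In particular, $K_\alpha<\infty$ for almost every $\alpha$. At any such level, every minimizer $(\theta^*,t^*)$ of $H_\alpha$ satisfies
\begin{equation}\label{eq:growth}
(t-t^*)^2\le\frac{4K_\alpha}{\alpha}\Delta_\alpha(\theta,t),\qquad\forall(\theta,t)\in\Theta\times[-1,2].
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
The measure $\nu=-V''$ on $(0,1)$ is nonnegative and has mass at most one. Moreover,
\[
\Omega_\alpha(\delta)=\int(\delta-|a-\alpha|)_+\,d\nu(a)\le\delta\,\nu((\alpha-\delta,\alpha+\delta)).
\]
If $\alpha\le\bar\alpha$ and $K_\alpha>\lambda$, it follows that $\sup_{\delta>0}\nu((\alpha-\delta,\alpha+\delta))/(2\delta)>\lambda/(2\bar\alpha)$. By the Hardy--Littlewood maximal inequality \citep[Theorem 7.4]{Rud87}, this supremum exceeds $\kappa$ on a set of measure at most $3\nu(\R)/\kappa$. This proves \eqref{eq:weak}.

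The two numbers $\Delta_{\alpha\pm\delta}(\theta^*,t^*)=V(\alpha)\pm\delta t^*-V(\alpha\pm\delta)$ are nonnegative and sum to $\Omega_\alpha(\delta)$. Hence
\begin{equation}\label{eq:omega}
\Delta_{\alpha\pm\delta}(\theta^*,t^*)\le\Omega_\alpha(\delta)\le\min\{\delta,K_\alpha\delta^2/\alpha\},\qquad0\le\delta\le\alpha/2 .
\end{equation}
Take $a=\alpha-\delta\,\mathrm{sign}(t-t^*)$. Since $H_a(\theta,t)\ge V(a)$,
\[
\Delta_\alpha(\theta,t)=H_a(\theta,t)-H_a(\theta^*,t^*)+\delta|t-t^*|\ge\delta|t-t^*|-K_\alpha\delta^2/\alpha .
\]
The choice $\delta=\alpha|t-t^*|/(2K_\alpha)\le\alpha/2$ gives \eqref{eq:growth}.
\end{proof}

\section{Sampling as a Shift of the Level}

In this section and the next, we impose the usual quadratic form of exp-concavity \citep{HAK07}.

\begin{assumption}\label{ass:exp}
The loss is differentiable in $\theta$, and there is $b\ge1$ such that, for all $\theta,\theta'\in\Theta$ and all examples,
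\[
\ell_{\theta'}\ge\ell_\theta+\langle\nabla\ell_\theta,\theta'-\theta\rangle+b^{-1}\langle\nabla\ell_\theta,\theta'-\theta\rangle^2 .
\]
\end{assumption}

The least squares loss $(y-\langle\theta,x\rangle)^2\le1$ satisfies this with $b=4$, whatever the covariance of $x$. Bounded logistic regression is also covered. From now on, $C$ denotes a constant depending only on $b$, which may change between occurrences.

We record two consequences. First, $g=\langle\nabla\ell_\theta,\theta'-\theta\rangle$ satisfies $g+g^2/b\le1$, so $g\in[-b-1,1]$. Let $\|\cdot\|_\Theta$ be the norm with unit ball $\Theta-\Theta$ on the span of that set. Then
\begin{equation}\label{eq:norm}
|\langle\nabla\ell_\theta,v\rangle|\le(b+2)\|v\|_\Theta,\qquad
|\ell_\theta-\ell_{\theta'}|\le(b+2)\|\theta-\theta'\|_\Theta .
\end{equation}
By the volume argument, $\Theta$ has an $h$-net of size at most $(3/h)^m$ in this norm, for $h\le1$.

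Second, $P(q\ell_\theta)$ is convex in $\theta$ and linear in $q$, and the feasible set in \eqref{eq:dual} is weak$^*$ compact. For $a\in(0,1)$, the minimax theorem \citep{Sion58} therefore gives a saddle point $(\theta_a,q_a)$, with
\begin{equation}\label{eq:saddle}
Pq_a=a,\qquad V(a)=P(q_a\ell_{\theta_a})=\min_\theta P(q_a\ell_\theta).
\end{equation}
If $t_a$ minimizes $H_a(\theta_a,\cdot)$, then $H_a(\theta_a,t_a)=V(a)$, which forces equality almost surely in \eqref{eq:hinge}. After modification on a null set, $q_a$ is a tail weight at $(\theta_a,t_a)$.

We use Bernstein's inequality in the following form: for bounded $g$, with probability at least $1-2e^{-v}$,
\begin{equation}\label{eq:bern}
|(P_n-P)g|\le N_v(g)\triangleq\sqrt{2vPg^2/n}+2v\|g\|_\infty/n .
\end{equation}

\begin{lem}\label{lem:nonneg}\textbf{\textup{(Nonnegative Classes)}}
Let $\mathcal G$ be a class of $[0,1]$-valued functions that has, for every $h\in(0,1)$, a sup-norm $h$-net of size at most $(C/h)^k$, where $k\ge1$. For $u\ge0$, with probability at least $1-e^{-u}$, all $g\in\mathcal G$ satisfy
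\[
Pg\le8P_ng+C(k+u)/n\qquad\text{and}\qquad P_ng\le8Pg+C(k+u)/n .
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:nonneg}]
For $j\ge1$, take a $2^{-j-2}$-net $\mathcal G_j$ and put $v_j=\log|\mathcal G_j|+j+u+1$. Apply \eqref{eq:bern} with $v=v_j$ to the indicator of each set $B=\{g'>\frac34 2^{-j}\}$, $g'\in\mathcal G_j$. With probability at least $1-e^{-u}$, all of these sets satisfy $|P_nB-PB|\le PB/2+3v_j/n$.

For each $g\in\mathcal G$, one such set satisfies $\{g>2^{-j}\}\subseteq B\subseteq\{g>2^{-j-1}\}$. Thus
\[
P(g>2^{-j})\le2P_n(g>2^{-j-1})+6v_j/n,
\]
and the same holds with $P$ and $P_n$ exchanged. Multiply by $2^{-j}$ and sum over $j$. The claim follows from
\[
g\le\sum_{j\ge1}2^{-j}\1\{g>2^{-j}\},\qquad
\sum_{j\ge1}2^{-j}\1\{g>2^{-j-1}\}\le4g,\qquad
\sum_{j\ge1}2^{-j}v_j\le C(k+u).\qedhere
\]
\end{proof}

The next lemma is the key step. It compares the population problem at level $a$ with the empirical problem at the level $P_nq_a$, which cancels the first-order noise in $t$ exactly. What remains splits into a linear and a nonnegative part, in the spirit of \citet{Men15}.

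\begin{lem}\label{lem:shift}\textbf{\textup{(Level Shift)}}
Let Assumption~\ref{ass:exp} hold, fix $a\in(0,1)$ and $u\ge0$, and put $\hat a\triangleq P_nq_a$. With probability at least $1-e^{-u}$,
\begin{equation}\label{eq:shift}
\tfrac1{16}\Delta_a(\theta,t)-\varepsilon\le\widehat\Delta_{\hat a}(\theta,t)\le9\Delta_a(\theta,t)+\varepsilon,
\qquad\forall(\theta,t)\in\Theta\times[0,1],
\end{equation}
where $\varepsilon=C(m+u)/n$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Write $q=q_a$, and define functions of the example by
\[
F_{\theta,t}=(\ell_\theta-t)_+-q(\ell_{\theta_a}-t),\qquad
A_\theta=q\langle\nabla\ell_{\theta_a},\theta-\theta_a\rangle,\qquad
R_{\theta,t}=F_{\theta,t}-A_\theta .
\]
By \eqref{eq:saddle} and the definition of $\hat a$,
\begin{equation}\label{eq:F}
PF_{\theta,t}=\Delta_a(\theta,t),\qquad
P_nF_{\theta,t}=\widehat H_{\hat a}(\theta,t)-P_n(q\ell_{\theta_a}).
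\end{equation}
First-order optimality in \eqref{eq:saddle} gives $PA_\theta\ge0$, where \eqref{eq:norm} justifies differentiating under the integral. By \eqref{eq:hinge}, Assumption~\ref{ass:exp} and $q\ge q^2$,
\[
R_{\theta,t}\ge q(\ell_\theta-\ell_{\theta_a})-A_\theta\ge A_\theta^2/b\ge0 .
\]

The function $R_{\theta,t}$ is at most $b+3$, and by \eqref{eq:norm} it is $C$-Lipschitz in $(\theta,t)$, uniformly over examples. Lemma~\ref{lem:nonneg} applies to $R_{\theta,t}/(b+3)$ with $k=m+1$. So, with probability at least $1-e^{-u}/2$, all $(\theta,t)$ satisfy
\begin{equation}\label{eq:R}
\tfrac18PR_{\theta,t}-C(m+u)/n\le P_nR_{\theta,t}\le8PR_{\theta,t}+C(m+u)/n .
\end{equation}

The functions $A_\theta$ span a space of bounded functions of dimension at most $m$, on which $N_v$ is a norm. Take $v=u+m\log5+2$, and apply \eqref{eq:bern} to a $\frac12$-net of the unit ball having at most $5^m$ points. By linearity, with probability at least $1-e^{-u}/2$, we have $|(P_n-P)g|\le2N_v(g)$ on the whole space. Since $PA_\theta^2\le bPR_{\theta,t}$ and $\|A_\theta\|_\infty\le b+1$, this yields
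\begin{equation}\label{eq:A}
|(P_n-P)A_\theta|\le\tfrac1{16}PR_{\theta,t}+C(m+u)/n .
\end{equation}

Add \eqref{eq:R} and \eqref{eq:A}, and use $PA_\theta\ge0$. With $\varepsilon'=C(m+u)/n$, we get
\[
\tfrac1{16}PF_{\theta,t}-\varepsilon'\le P_nF_{\theta,t}\le9PF_{\theta,t}+\varepsilon' .
\]
Because $PF_{\theta,t}\ge0$ and $F_{\theta_a,t_a}=0$, the minimum of $P_nF_{\theta,t}$ lies in $[-\varepsilon',0]$. By \eqref{eq:F}, $\widehat\Delta_{\hat a}(\theta,t)$ equals $P_nF_{\theta,t}$ minus this minimum. Hence \eqref{eq:shift} holds with $\varepsilon=2\varepsilon'$.
\end{proof}

\section{Instance-Optimal CV@R Learning}

The learner cannot observe $\hat\alpha=P_nq_\alpha$, and knows only that it lies within about $\sqrt{\alpha/n}$ of $\alpha$. This suggests the following measure of difficulty.

\begin{defn}\textbf{(Level Modulus)}
For $0\le\delta\le\alpha/2$, let
\[
S_\alpha(\delta)\triangleq\min_{\theta\in\Theta}\ \max_{|a-\alpha|\le\delta}r_a(\theta).
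\]
\end{defn}

It also suggests the \emph{level-robust estimator}
\begin{equation}\label{eq:est}
\hat\theta_\delta\in\arg\min_{\theta\in\Theta}\ \max_{|a-\alpha|\le\delta}\widehat r_a(\theta).
\end{equation}
Problem \eqref{eq:est} is convex in $\theta$. It is a minimax regret rule, of the kind used against distribution shift in \citep{AZ22}, applied here to the level. We compare it with a local minimax benchmark in the style of \citet{CL15} and \citet{CDLZ16}. Below, $r^{Q}_\alpha$ denotes $r_\alpha$ under the distribution $Q$.

\begin{thm}\label{thm:main}\textbf{\textup{(The Level Modulus is the Cost of Risk-Awareness)}}
Let Assumption~\ref{ass:exp} hold, and let $P$ be arbitrary.
\begin{enumerate}
\item Let $u\ge1$, $\alpha n\ge256u$ and $\delta=4\sqrt{\alpha u/n}$. With probability at least $1-e^{-u}$,
\[
\boxed{\ r_\alpha(\hat\theta_\delta)\le144\,S_\alpha\big(8\sqrt{\alpha u/n}\big)+C\,\frac{m+u+\log n}{n}.\ }
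\]
\item Let $\alpha n\ge144$. Every $\Theta$-valued estimator $\tilde\theta$ based on $n$ examples, even a randomized one that knows $P$, satisfies
\[
\boxed{\ \sup_{Q:\ \chi^2(Q\|P)\le12/n}\E_{Q}\,r^{Q}_\alpha(\tilde\theta)\ge c\,S_\alpha\big(\sqrt{\alpha/n}\big)-\frac{24}{n},\ }
\]
where $c>0$ is a universal constant.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Note that $\delta\le\alpha/4$. Take a grid $\alpha-2\delta=a_0<\dots<a_J=\alpha+2\delta$ that contains $\alpha$, has spacing at most $1/n$, and has at most $n$ points. Put $\hat a_j=P_nq_{a_j}$. With probability at least $1-e^{-u}/2$, inequality \eqref{eq:shift} holds at all grid levels, with $\varepsilon=C(m+u+\log n)/n$.

Next apply \eqref{eq:bern}, with $v=u+3\le4u$, to $q_{a_0}$, $q_\alpha$ and $q_{a_J}$. Each has second moment at most $3\alpha/2$. With probability at least $1-e^{-u}/2$, all three deviations are at most $\sqrt{12\alpha u/n}+8u/n\le\delta$. On the intersection of the two events, we thus also have
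\begin{equation}\label{eq:bracket}
\hat a_0\le\alpha-\delta\le\hat\alpha\le\alpha+\delta\le\hat a_J .
\end{equation}

Let $\theta^\circ$ attain $S\triangleq S_\alpha(2\delta)$, and fix $a$ with $|a-\alpha|\le\delta$. The sequence $\hat a_j$ need not be monotone, but \eqref{eq:bracket} provides an index $j$ with $\hat a_j\le a\le\hat a_{j+1}$. Choose $t\in[0,1]$ with $\Delta_{a_j}(\theta^\circ,t)\le S$. By \eqref{eq:lip}, the same $t$ satisfies $\Delta_{a_{j+1}}(\theta^\circ,t)\le S+1/n$. The map $a\mapsto\widehat\Delta_a(\theta^\circ,t)$ is convex, being affine minus concave. Therefore,
\[
\widehat r_a(\theta^\circ)\le\widehat\Delta_a(\theta^\circ,t)
\le\max_{i\in\{j,j+1\}}\widehat\Delta_{\hat a_i}(\theta^\circ,t)\le9(S+1/n)+\varepsilon .
\]
Now minimize the left inequality of \eqref{eq:shift} over $t$, and use \eqref{eq:bracket} and \eqref{eq:est}:
\[
\tfrac1{16}r_\alpha(\hat\theta_\delta)-\varepsilon\le\widehat r_{\hat\alpha}(\hat\theta_\delta)
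\le\max_{|a-\alpha|\le\delta}\widehat r_a(\theta^\circ)\le9(S+1/n)+\varepsilon .
\]
This is the first claim.

\emph{Lower bound.} We show that a small reweighting of the optimal tail acts as a change of level. Let $q=q_\alpha$ and $\tau_0=3/\sqrt{\alpha n}\le1/4$. For $|\tau|\le\tau_0$, define
\[
\frac{dQ_\tau}{dP}=\frac{1+\tau q}{1+\tau\alpha},\qquad
a(\tau)=\frac{\alpha(1+\tau\alpha)}{1+\tau}=\alpha-\frac{\tau\alpha(1-\alpha)}{1+\tau}.
\]
Then $\chi^2(Q_\tau\|P)\le\tau^2\alpha/(7/8)^2\le12/n$ and $|a(\tau)-\alpha|\le\frac43|\tau|\alpha$. Also $|a(\pm\tau_0)-\alpha|\ge\frac25\tau_0\alpha$. Hence $a(\tau)$ takes every value within $\sqrt{\alpha/n}$ of $\alpha$.

Write $a=a(\tau)$, and let $H^\tau_\alpha$ be the objective under $Q_\tau$. Expanding the definitions gives
\[
(1+\tau\alpha)H^\tau_\alpha(\theta,t)=(1+\tau)H_a(\theta,t)-\tau P[(1-q)(\ell_\theta-t)_+].
\]
For $t\in[0,1]$, \eqref{eq:saddle} and \eqref{eq:lip} bound the last expectation:
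\[
0\le P[(1-q)(\ell_\theta-t)_+]\le H_\alpha(\theta,t)-P(q\ell_\theta)\le\Delta_\alpha(\theta,t)\le\Delta_a(\theta,t)+|a-\alpha|.
\]
Note that $|\tau||a-\alpha|\le12/n$. Thus the function $(1+\tau\alpha)H_\alpha^\tau-(1+\tau)V(a)$ is everywhere at least $\Delta_a/2-12/n$, and at $(\theta_a,t_a)$ it is at most $12/n$. Subtract these bounds and minimize over $t$. Since $1+\tau\alpha\le9/8$ and $r_\alpha^{Q_\tau}\ge0$, we obtain
\begin{equation}\label{eq:tilt}
r^{Q_\tau}_\alpha(\theta)\ge\tfrac13r_{a(\tau)}(\theta)-24/n,\qquad\forall\theta\in\Theta .
\end{equation}

Let $B=\{|\hat\alpha-\alpha|\le2\sqrt{\alpha/n}\}$. By Chebyshev's inequality, $B$ has probability at least $3/4$ under $P$. On $B$ we have $\hat\alpha\le7\alpha/6$. Using $x-x^2\le\log(1+x)\le x$ for $|x|\le1/4$, we find that on $B$, for all $\tau$ simultaneously,
\[
\log\frac{dQ_\tau^{\otimes n}}{dP^{\otimes n}}\ge n\tau(\hat\alpha-\alpha)-n\tau^2\hat\alpha\ge-6-\tfrac{21}2>-17 .
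\]
The point $\bar\theta=\E_P[\tilde\theta\mid B]\in\Theta$ does not depend on $\tau$. Each $r_a$ is nonnegative, and it is convex by \eqref{eq:dual}. Jensen's inequality therefore gives
\[
\E_{Q_\tau}r_{a(\tau)}(\tilde\theta)\ge\tfrac34e^{-17}\,r_{a(\tau)}(\bar\theta).
\]
The supremum of $r_{a(\tau)}(\bar\theta)$ over $\tau$ is at least $S_\alpha(\sqrt{\alpha/n})$. Together with \eqref{eq:tilt}, this proves the second claim, with $c=e^{-17}/4$.
\end{proof}

The two bounds involve the same modulus, at sample sizes differing by the factor $64u$. Taking $u=\log n$ turns the first into a bound in expectation, since $r_\alpha\le1$. Consequently, one estimator matches, at every $P$ and up to a constant, the local minimax risk for a sample of order $n/\log n$, apart from an additive $O((m+\log n)/(\alpha n))$ in excess CV@R.

The modulus vanishes whenever one predictor is optimal at all nearby levels, even if its loss has atoms or gaps at the quantile. In general, \eqref{eq:omega} gives $S_\alpha(\delta)\le\min\{\delta,K_\alpha\delta^2/\alpha\}$. By Proposition~\ref{prop:generic}, the modulus term is therefore of order $1/n$ at most levels. There, ordinary empirical minimization suffices, and the logarithm can be removed.

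\begin{thm}\label{thm:erm}\textbf{\textup{(Risk-Neutral Rate at Almost Every Level)}}
Let Assumption~\ref{ass:exp} hold, and let $\hat\theta$ be any measurable minimizer of the empirical CV@R at level $\alpha$. For every $P$ and every $n\ge1$,
\[
\boxed{\ \E\Big\{\mathrm{CV@R}^\alpha(\ell_{\hat\theta})-\min_{\theta\in\Theta}\mathrm{CV@R}^\alpha(\ell_\theta)\Big\}\le C\,\frac{m+K_\alpha}{\alpha n}.\ }
\]
In particular, for $\lambda\ge2$, the bound $C(m+\lambda)/(\alpha n)$ holds for all $n$, at all but a fraction $6/\lambda$ of the levels in $(0,\bar\alpha]$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Assume $K_\alpha<\infty$. Let $\varepsilon$ be the smallest nonnegative number for which \eqref{eq:shift} holds at $a=\alpha$. Integrating the tail bound of Lemma~\ref{lem:shift} gives $\E\varepsilon\le Cm/n$. Let $(\hat\theta,\hat t)$ minimize $\widehat H_\alpha$, and put $\Delta=\Delta_\alpha(\hat\theta,\hat t)$. Empirical optimality gives
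\[
\widehat\Delta_{\hat\alpha}(\hat\theta,\hat t)\le\widehat\Delta_{\hat\alpha}(\theta_\alpha,t_\alpha)+(\hat\alpha-\alpha)(\hat t-t_\alpha).
\]
Apply \eqref{eq:shift} on both sides, and then \eqref{eq:growth}:
\[
\frac\Delta{16}\le2\varepsilon+2|\hat\alpha-\alpha|\sqrt{K_\alpha\Delta/\alpha}
\le2\varepsilon+\frac\Delta{32}+\frac{32K_\alpha}{\alpha}(\hat\alpha-\alpha)^2 .
\]
It remains to use $\E(\hat\alpha-\alpha)^2\le\alpha/n$ and $r_\alpha(\hat\theta)\le\Delta$.
\end{proof}

The term $m/(\alpha n)$ is unavoidable. Indeed, suppose that examples come from an ordinary regression problem with probability $\bar\alpha/2$, and equal $(0,0)$ otherwise. For every $\alpha\in[\bar\alpha/2,\bar\alpha]$, the CV@R is then $\bar\alpha/(2\alpha)$ times the expected loss of that problem, of which about $\bar\alpha n/2$ examples are seen. The classical lower bound of order $\min\{1,m/(\alpha n)\}$ follows, for instance from estimating $m$ Bernoulli means. Section~\ref{sec:example} shows that the term $\lambda$ is also unavoidable.

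The exceptional levels depend on $P$, but one can avoid them without knowing $P$. If $\alpha$ is drawn uniformly from $[\bar\alpha/2,\bar\alpha]$, then $K_\alpha\le\lambda$ with probability at least $1-12/\lambda$.

\section{Sequential CV@R Learning}

We now turn to a datastream $z^1,z^2,\dots$ and drop Assumption~\ref{ass:exp}. Following \citet{Kal20}, we update the parameter only on examples whose loss exceeds a running threshold:
\begin{equation}\label{eq:t}
q^k=\1\{\ell_{\theta^k}(z^k)>t^k\},\qquad t^{k+1}=t^k+\eta_k(q^k-\alpha),\qquad t^1\in[0,1].
\end{equation}
The threshold rises when it is negative, and falls when it is at least one. So if all $\eta_k\le1$, it stays in $[-1,2]$.

First let $\theta^k\in\Theta$ be the current proposal of \emph{any} deterministic risk-neutral online learner, which is shown $z^k$ only if $q^k=1$. Suppose that, on every sequence of at most $n$ examples, its cumulative loss exceeds that of the best fixed $\theta$ by at most $\mathrm{Reg}_n$. Online learning of the threshold has also been used for CV@R control \citep{Chen26}. The point here is that \eqref{eq:growth} makes its cost logarithmic.

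\begin{thm}\label{thm:gate}\textbf{\textup{(Online Learners Keep Their Rates)}}
Suppose that $K_\alpha\le\lambda$, and take $\eta_k=4\lambda/(4\lambda+\alpha k)$ in \eqref{eq:t}. Then
\[
\boxed{\ \frac1n\sum_{k=1}^n\frac{\E\,r_\alpha(\theta^k)}{\alpha}\le\frac{2\,\mathrm{Reg}_n+3+4\lambda\log(1+n)}{\alpha n}.\ }
\]
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:gate}]
Let $(\theta^*,t^*)$ minimize $H_\alpha$. Put $e_k=t^k-t^*$, $\Delta^k=\Delta_\alpha(\theta^k,t^k)$ and $\kappa=4\lambda/\alpha$, so that $1/\eta_k=1+k/\kappa$. Inequality \eqref{eq:hinge} with weight $q^k$ holds at $(\theta^*,t^*)$, and is an equality at $(\theta^k,t^k)$. Since $z^k$ is independent of $(\theta^k,t^k)$,
\[
\E\Delta^k\le\E\big\{q^k(\ell_{\theta^k}(z^k)-\ell_{\theta^*}(z^k))+(\alpha-q^k)e_k\big\}.
\]
The first terms sum to at most $\mathrm{Reg}_n$. For the second terms, expand $e_{k+1}^2$ and sum by parts:
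\[
\sum_{k=1}^n(\alpha-q^k)e_k\le\frac{e_1^2}2+\sum_{k=1}^n\frac{e_k^2}{2\kappa}+\frac12\sum_{k=1}^n\eta_k(q^k-\alpha)^2 .
\]
We have $e_1^2\le1$, and $e_k^2\le\kappa\Delta^k$ by \eqref{eq:growth}. Further, $(q^k-\alpha)^2=(1-2\alpha)(q^k-\alpha)+\alpha(1-\alpha)$ and $\sum_k\eta_k(q^k-\alpha)=t^{n+1}-t^1\le2$. The last sum is thus at most $2+\alpha\kappa\log(1+n)$. Altogether,
\[
\tfrac12\sum_{k=1}^n\E\Delta^k\le\mathrm{Reg}_n+\tfrac32+2\lambda\log(1+n),
\]
and the claim follows from $r_\alpha(\theta^k)\le\Delta^k$.
\end{proof}

For bounded least squares one can take $\mathrm{Reg}_n=O(m\log n)$ \citep{HAK07}. By convexity, the averaged iterate of this one-pass method then has excess CV@R of order $(m+\lambda)\log n/(\alpha n)$.

\section{Linear Convergence of CV@R-SGD at Almost Every Level}

Let $G_\alpha=H_\alpha/\alpha$, with minimum $G^*_\alpha$. The CV@R-SGD method of \citet{Kal20} combines \eqref{eq:t}, for $\eta_k\equiv\gamma/\alpha$, with
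\begin{equation}\label{eq:sgd}
\theta^{k+1}=\Pi_\Theta\big(\theta^k-(\gamma/\alpha)\,q^k\nabla\ell_{\theta^k}(z^k)\big).
\end{equation}
We have added only the Euclidean projection onto $\Theta$. A different stepsize for $\theta$ reduces to this case by rescaling $\theta$. Let $\mathcal N(\theta)$ denote the normal cone of $\Theta$ at $\theta$.

\begin{assumption}\label{ass:pl}
The gradient $\nabla\ell_\theta(z)$ is $L$-Lipschitz in $\theta$, with $L\ge1$, and has norm at most $\Lambda$. There is $\mu>0$ such that, for every $(\theta,t)$, every tail weight $q$ at $(\theta,t)$ with $Pq>0$, and every $v\in\mathcal N(\theta)$,
\[
\frac12\Big\|\frac{P(q\nabla\ell_\theta)}{Pq}+v\Big\|^2\ge\mu\,\frac{P(q\ell_\theta)-\min_{\theta'}P(q\ell_{\theta'})}{Pq}.
\]
\end{assumption}

At interior points without ties, this is the set-restricted P\L{} inequality of \citet{Kal20}. It holds for every $\mu$-strongly convex loss, and it does not require convexity. The next proof starts as that of Lemma~1 in \citep{Kal20}, with \eqref{eq:growth} replacing the drift condition used there.

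\begin{lem}\label{lem:pl}\textbf{\textup{(Joint P\L{} Inequality)}}
Let Assumption~\ref{ass:pl} hold, let $K_\alpha<\infty$, and put $\mu_\alpha\triangleq\min\{\mu/4,1/(8K_\alpha)\}$. For $(\theta,t)\in\Theta\times[-1,2]$, a tail weight $q$ at $(\theta,t)$ and $v\in\mathcal N(\theta)$, let
\begin{equation}\label{eq:g}
g=(g_\theta,g_t)=\big(P(q\nabla\ell_\theta)/\alpha+v,\ 1-Pq/\alpha\big).
\end{equation}
Then $\mu_\alpha(G_\alpha(\theta,t)-G_\alpha^*)\le\frac12\|g\|^2$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:pl}]
Let $\Gamma=G_\alpha(\theta,t)-G_\alpha^*$. By \eqref{eq:hinge},
\[
G_\alpha(\theta,t)=tg_t+P(q\ell_\theta)/\alpha,\qquad G_\alpha^*\ge t^*g_t+P(q\ell_{\theta^*})/\alpha .
\]
If $Pq\ge\alpha/2$, then Assumption~\ref{ass:pl} and \eqref{eq:growth} give
\[
\Gamma\le g_t(t-t^*)+\frac{\alpha\|g_\theta\|^2}{2\mu Pq}
\le2|g_t|\sqrt{K_\alpha\Gamma}+\frac{\|g_\theta\|^2}\mu
\le\frac\Gamma2+2K_\alpha g_t^2+\frac{\|g_\theta\|^2}\mu .
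\]
If $Pq<\alpha/2$, then $g_t\in(\frac12,1]$, and $\Gamma\le2g_t+(1-g_t)\le2\le4K_\alpha g_t^2$. In both cases, $\Gamma\le4K_\alpha g_t^2+2\|g_\theta\|^2/\mu$.
\end{proof}

\begin{thm}\label{thm:sgd}\textbf{\textup{(Noisy Linear Convergence)}}
Let Assumption~\ref{ass:pl} hold, and let $K_\alpha<\infty$, as is true for almost every $\alpha$. For every $0<\gamma\le\alpha/(2L)$ and every $T\ge0$, the iterates $w^k=(\theta^k,t^k)$ of CV@R-SGD satisfy
\[
\boxed{\begin{aligned}
\E\,G_\alpha(w^{T+1})-G_\alpha^*\le{}&2\Big(1-\frac{\gamma\mu_\alpha}2\Big)^{T}\big(G_\alpha(w^1)-G_\alpha^*\big)\\
&+\gamma\,\frac{1+\Lambda^2}{\alpha^2}\Big(\frac{4L}{\alpha\mu_\alpha}+1+\frac12\log\frac1\gamma\Big).
\end{aligned}}
\]
The same bound holds for the expected excess CV@R of $\theta^{T+1}$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Since $G=G_\alpha$ may be nonsmooth, we follow \citet{DD19} and use the envelopes
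\[
M_s(w)=\min_{w'\in\Theta\times\R}\Big\{G(w')+\frac{\|w'-w\|^2}{2s}\Big\},\qquad0<s\le\frac\alpha{2L}.
\]
Put $\rho=L/\alpha$ and $\sigma^2=(1+\Lambda^2)/\alpha^2$. The function $G$ is $\sigma$-Lipschitz, and $G+\frac\rho2\|\cdot\|^2$ is convex. The stochastic gradient used by the algorithm has norm at most $\sigma$. By \eqref{eq:hinge} and smoothness of the loss, its mean $\bar g$ at $w$ satisfies
\[
G(w')\ge G(w)+\langle\bar g,w'-w\rangle-\tfrac\rho2\|w'-w\|^2,\qquad\forall w'\in\Theta\times\R .
\]

\emph{One step.} Let $w$ be the current iterate and $w^+$ the next one. Let $\hat w$ attain $M_s(w)$, and put $D=\|\hat w-w\|$. The problem defining $M_s(w)$ is $(1/s-\rho)$-strongly convex, so $G(w)-G(\hat w)\ge(1/s-\rho/2)D^2$. It follows that $\langle\bar g,\hat w-w\rangle\le-(1/s-\rho)D^2\le-D^2/(2s)$. Projection is nonexpansive, and $\hat w$ is feasible for $M_{s'}(w^+)$. Hence, for every $s'\in(0,s]$,
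\begin{equation}\label{eq:step}
\E\{M_{s'}(w^+)\mid w\}\le G(\hat w)+\frac{(1-\gamma/s)D^2+\gamma^2\sigma^2}{2s'} .
\end{equation}

\emph{Contraction.} The threshold coordinate of $\hat w$ lies in $[-1,2]$, since clipping it to this interval increases neither term of the objective. Write $G(\theta,t)=\max_{0\le q\le1}\{t+P(q(\ell_\theta-t))/\alpha\}$. Once the quadratic term is added, the expression is convex in $(\theta,t)$ for each $q$. The minimax theorem on $\Theta\times[-2,3]$ then provides a tail weight $q$ at $\hat w$ for which $\hat w$ minimizes that expression. First-order optimality shows that $(w-\hat w)/s$ has the form \eqref{eq:g} at $\hat w$. By Lemma~\ref{lem:pl} and $s\le1/\mu_\alpha$,
\[
M_s(w)-G^*_\alpha\le\frac{D^2}{2\mu_\alpha s^2}+\frac{D^2}{2s}\le\frac{D^2}{\mu_\alpha s^2}.
\]
Let $J=\lfloor\alpha/(2L\gamma)\rfloor$ and $s'=s=J\gamma\ge\alpha/(4L)$. The right side of \eqref{eq:step} is then $M_s(w)-\gamma D^2/(2s^2)+\gamma^2\sigma^2/(2s)$. Iterating, we obtain
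\begin{equation}\label{eq:contract}
\E M_{J\gamma}(w^{k+1})-G_\alpha^*\le\Big(1-\frac{\gamma\mu_\alpha}2\Big)^k\big(G(w^1)-G_\alpha^*\big)+\frac{4L\gamma\sigma^2}{\alpha\mu_\alpha}.
\end{equation}

\emph{Last iterate.} We shrink the envelope parameter over the final steps, in the spirit of \citet{SZ13} and \citet{ZG23}. For $2\le j\le J$, taking $s=j\gamma$ and $s'=(j-1)\gamma$ in \eqref{eq:step} gives
\[
\E\{M_{(j-1)\gamma}(w^+)\mid w\}\le M_{j\gamma}(w)+\frac{\gamma\sigma^2}{2(j-1)} .
\]
Lipschitz continuity gives $G\le M_\gamma+\gamma\sigma^2/2$. Thus, if $T\ge J-1$,
\[
\E G(w^{T+1})\le\E M_{J\gamma}(w^{T-J+2})+\gamma\sigma^2\big(1+\tfrac12\log J\big).
\]
If $T<J-1$, the same argument gives this bound with $G(w^1)$ as the first term. In both cases the claim follows from \eqref{eq:contract}, $J\le1/\gamma$ and $(1-\gamma\mu_\alpha/2)^J\ge1/2$. Finally, $\mathrm{CV@R}^\alpha(\ell_\theta)\le G(\theta,t)$ for every $t$.
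\end{proof}

Theorem~\ref{thm:sgd} allows the loss distribution to have atoms and gaps, and it needs no artificial smoothing. After scaling the loss, it applies to ridge regression on a ball under every distribution with bounded support.

\section{A Simple Least Squares Example}\label{sec:example}

We finally show that exceptional levels occur as often as Proposition~\ref{prop:generic} permits. Throughout, $m=1$, $\Theta=[0,1/4]$ and $\ell_\theta(x,y)=(y-\theta x)^2$.

\begin{prop}\label{prop:hard}\textbf{\textup{(Hard Levels Exist)}}
Let $\bar\alpha\le1/2$ and $\bar\alpha n\ge1$. For every family of estimators $(\tilde\theta_\alpha)$, measurable also in $\alpha$, there is a distribution with $Px^2\ge1/2$ under which
\[
\frac{\E\,r_\alpha(\tilde\theta_\alpha)}\alpha\ge\frac1{1920\sqrt{\bar\alpha n}}
\]
on a set of levels in $[\bar\alpha/2,\bar\alpha]$ of measure at least $\bar\alpha/(40\sqrt{\bar\alpha n})$.
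\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Let $\omega=\sqrt{\bar\alpha/n}/20\le\bar\alpha/20$. For $i=0,1$, let $P^i$ put mass $\bar\alpha-(2+8i)\omega$ at $(x,y)=(0,1)$, mass $\omega$ at $(1,3/4)$, and the remaining mass at $(1,0)$. For every $\theta\in\Theta$, the three losses decrease in this order. So, for $\alpha\in[\bar\alpha-\omega,\bar\alpha]$,
\[
\alpha\,\mathrm{CV@R}^\alpha(\ell_\theta)=\text{const}+\omega(3/4-\theta)^2+d\,\theta^2,\qquad d=\alpha-\bar\alpha+(1+8i)\omega .
\]
Under $P^0$ we have $d\in[0,\omega]$, and the derivative is at most $-\omega/2$ on $\Theta$. Hence $r_\alpha(\theta)\ge\omega/24$ for $\theta\le1/6$. Under $P^1$ we have $d\ge8\omega$, and the minimizer is at most $1/12$. Hence $r_\alpha(\theta)\ge9\omega/144>\omega/24$ for $\theta>1/6$.

Moreover, $\chi^2(P^1\|P^0)\le192\omega^2/\bar\alpha<1/(2n)$. By Pinsker's inequality, the two laws of the sample are within total variation distance $1/2$. At each level, the estimator therefore falls on the wrong side of $1/6$ with probability at least $1/4$ under one of the two distributions, and then $\E r_\alpha(\tilde\theta_\alpha)\ge\omega/96$. One of the two distributions plays this role for at least half of the levels in $[\bar\alpha-\omega,\bar\alpha]$.
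\end{proof}

With $\lambda\asymp\sqrt{\bar\alpha n}$, Proposition~\ref{prop:hard} exhibits a fraction of order $1/\lambda$ of the levels at which the excess risk is at least of order $\lambda/(\alpha n)$. No estimator can thus improve the tradeoff in Theorem~\ref{thm:erm} by more than a constant.

A variant shows why Theorem~\ref{thm:main} needs the estimator \eqref{eq:est}. Put mass $\alpha-\sqrt{\alpha/n}$ at $(1/n,1)$ and the rest at $(1,0)$. Then $r_a(0)\le1/n$ at every level, so $S_\alpha\le1/n$. With $u=\log n$, the level-robust estimator has expected excess risk $O(\log n/(\alpha n))$. For large $\alpha n$, however, the first atom fills the entire empirical tail with probability bounded away from zero. The empirical CV@R minimizer is then $\theta=1/4$, whose excess risk is at least $1/(16\sqrt{\alpha n})-1/(\alpha n)$.

\section{Conclusion}

For bounded least squares and exp-concave losses, we identified the statistical cost of the CV@R criterion at every distribution, up to a logarithm. Beyond the reduction of the sample size to $\alpha n$, it is the cost of an uncertainty of order $\sqrt{\alpha/n}$ in the level. This cost can dominate, but only on a small set of levels, whose size we bounded sharply. At all other levels, empirical minimization, online learning and CV@R-SGD retain their risk-neutral behavior. Unbounded losses, an instance-wise theory for nonconvex classes, and the necessity of the additive $\log n$ in Theorem~\ref{thm:main} remain open.

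\begin{thebibliography}{99}\small
\bibitem[Agarwal and Zhang(2022)]{AZ22} A.~Agarwal and T.~Zhang. Minimax regret optimization for robust machine learning under distribution shift. \emph{COLT}, 2022.
\bibitem[Besbes and Rieger(2026)]{BR26} O.~Besbes and A.~Rieger. Beyond expected profit: How risk aversion alters learning in the data-driven newsvendor. arXiv:2611.04310, 2026.
\bibitem[Cai and Low(2015)]{CL15} T.~T. Cai and M.~G. Low. A framework for estimation of convex functions. \emph{Statistica Sinica}, 25, 2015.
\bibitem[Chatterjee et~al.(2016)]{CDLZ16} S.~Chatterjee, J.~Duchi, J.~Lafferty, and Y.~Zhu. Local minimax complexity of stochastic convex optimization. \emph{NeurIPS}, 2016.
\bibitem[Chen et~al.(2026)]{Chen26} C.~Chen, J.~Shen, Z.~Deng, and L.~Lei. Adversarially robust control of conditional value-at-risk via Rockafellar-Uryasev conformal inference. arXiv:2606.00320, 2026.
\bibitem[Curi et~al.(2020)]{Curi20} S.~Curi, K.~Y. Levy, S.~Jegelka, and A.~Krause. Adaptive sampling for stochastic risk-averse learning. \emph{NeurIPS}, 2020.
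\bibitem[Davis and Drusvyatskiy(2019)]{DD19} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 29, 2019.
\bibitem[Drusvyatskiy and Lewis(2011)]{DL11} D.~Drusvyatskiy and A.~S. Lewis. Generic nondegeneracy in convex optimization. \emph{Proc. Amer. Math. Soc.}, 139, 2011.
\bibitem[Hazan et~al.(2007)]{HAK07} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.
\bibitem[Kalogerias(2020)]{Kal20} D.~S. Kalogerias. Noisy linear convergence of stochastic gradient descent for CV@R statistical learning under Polyak-\L ojasiewicz conditions. arXiv:2012.07785, 2020.
\bibitem[Koren and Levy(2015)]{KL15} T.~Koren and K.~Y. Levy. Fast rates for exp-concave empirical risk minimization. \emph{NeurIPS}, 2015.
\bibitem[Lee et~al.(2020)]{Lee20} J.~Lee, S.~Park, and J.~Shin. Learning bounds for risk-sensitive learning. \emph{NeurIPS}, 2020.
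\bibitem[Levy et~al.(2020)]{Levy20} D.~Levy, Y.~Carmon, J.~C. Duchi, and A.~Sidford. Large-scale methods for distributionally robust optimization. \emph{NeurIPS}, 2020.
\bibitem[Mendelson(2015)]{Men15} S.~Mendelson. Learning without concentration. \emph{J. ACM}, 62, 2015.
\bibitem[Mulumudi et~al.(2026)]{Mul26} D.~K. Mulumudi, P.~Manupriya, G.~Aminian, and A.~Raj. On the generalization and robustness in conditional value-at-risk. arXiv:2602.18053, 2026.
\bibitem[Puchkin and Zhivotovskiy(2023)]{PZ23} N.~Puchkin and N.~Zhivotovskiy. Exploring local norms in exp-concave statistical learning. \emph{COLT}, 2023.
\bibitem[Pun et~al.(2023)]{Pun23} Y.-M. Pun, F.~Farokhi, and I.~Shames. Distributionally time-varying online stochastic optimization under Polyak-\L ojasiewicz condition with application in conditional value-at-risk statistical learning. arXiv:2309.09411, 2023.
\bibitem[Rockafellar and Uryasev(2000)]{RU00} R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2, 2000.
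\bibitem[Rudin(1987)]{Rud87} W.~Rudin. \emph{Real and Complex Analysis}. McGraw-Hill, 3rd edition, 1987.
\bibitem[Shamir and Zhang(2013)]{SZ13} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. \emph{ICML}, 2013.
\bibitem[Shapiro et~al.(2014)]{SDR14} A.~Shapiro, D.~Dentcheva, and A.~Ruszczy\'nski. \emph{Lectures on Stochastic Programming}. SIAM, 2nd edition, 2014.
\bibitem[Sion(1958)]{Sion58} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8, 1958.
\bibitem[Soma and Yoshida(2020)]{Soma20} T.~Soma and Y.~Yoshida. Statistical learning with conditional value at risk. arXiv:2002.05826, 2020.
\bibitem[Zamani and Glineur(2023)]{ZG23} M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
\end{thebibliography}

\end{document}
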